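**A SHARP THRESHOLD FOR NO-GAP SECOND-ORDER OPTIMALITY CONDITIONS IN PENALIZED BILEVEL PROGRAMS WITH A CONVEX LOWER LEVEL**

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies second-order conditions, written in terms of the problem data, for the penalized value function reformulation of a bilevel program, which is exact under partial calmness. The lower-level problem is convex in its own variable, with $C^{2,1}$ data, a Slater point and a bounded solution set. The upper-level data are $C^2$, and the joint constraints satisfy the Mangasarian–Fromovitz condition. We first derive primal and dual necessary conditions which require neither a lower-level second-order condition nor a differentiable value function. These conditions have no gap if the lower-level solution is unique, if the lower-level multiplier is unique, or if the lower level is jointly convex. Next, we fix the lower-level problem at the reference parameter and assume a set-valued second-order condition which every linear program satisfies. The gap is then absent for all parametrizations and all upper levels if and only if the solution set has dimension at most one or the multiplier is unique. Finally, examples show that neither arcs of bounded multiplicity nor derivatives of bounded order can close the gap in general.

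**Keywords.** Bilevel optimization; No-gap optimality conditions; Partial calmness; Quadratic growth; Value function.

**2020 Mathematics Subject Classification.** 90C46, 90C31.

## 1. Introduction

In a bilevel program, a leader chooses $x\in\mathbb R^n$ and a follower responds with a solution $y\in\mathbb R^m$ of a problem depending on $x$. We consider the standard model

$$\min_{x,y}\{F(x,y)\mid G(x,y)\le0,\ y\in S(x)\},\tag{BOP}$$

where $S(x)$ is the solution set, and $\varphi(x)$ the optimal value, of

$$\min_y\{f(x,y)\mid g(x,y)\le0\}.\tag{$P[x]$}$$

In nonlinear programming, the second-order necessary conditions become a characterization of quadratic growth when their inequalities are made strict. One says that they have no gap. We ask how far such a theory extends to (BOP).

Dardour, Lafhim and Kalmoun [5] studied necessary conditions under the partial calmness condition of Ye and Zhu [14]. In the value function approach, their dual conditions require a convex lower level satisfying linear independence and a second-order sufficient condition, so that $\varphi$ is smooth. They regard dualization as apparently out of reach for nonsmooth $\varphi$ [5, Remark 3.2], and they leave isolated local minimizers of order two for future work.

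Mehlitz and Zemkoho [10] obtained sufficient conditions under a second-order epi-regularity assumption, and made them explicit for two classes of linear lower levels and for strongly stable ones. Benko, Gfrerer, Ye, Zhang and Zhou [2] treated generalized equation constraints without partial calmness, under an assumption which makes the multiplier locally single-valued and Lipschitzian. The second-order formulas for $\varphi$ in [1, 11, 12] rely on second-order or calmness hypotheses at the lower level. For abstract constraints, parabolic conditions are known to need some regularity in order to be sufficient [3, 4].

We work with the penalized problem of [5], for a convex lower level, under the assumptions $\mathscr H(1)$–$\mathscr H(4)$ below. Let $S$ and $\Lambda$ be the lower-level solution and multiplier sets at the reference parameter. We prove the following.

- Dual necessary conditions hold without further hypotheses. Each of them involves only one auxiliary point of $S$ (Theorem 3.2).
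- These conditions give the exact modulus of quadratic growth if $S$ or $\Lambda$ is a singleton, or if $f$ and $g$ are jointly convex. They also do so if $S$ is a segment and a set-valued second-order condition holds (Theorem 4.1).
- Every lower-level problem of our class with $\dim S\ge2$ and $\dim\Lambda\ge1$ occurs in a bilevel program where the strict conditions hold at a point that is not a local solution (Theorem 5.1).

Together, the last two results give the threshold stated in Theorem 5.2.

Section 2 collects the assumptions and first-order facts. Section 3 contains the necessary conditions, and Section 4 their sufficiency. Section 5 establishes the threshold and two further obstructions. We end with a conclusion.

## 2. Preliminaries

### 2.1. Notations and constraint qualifications

Gradients and multipliers act as row vectors, and $\nabla^2h(z)[d]:=d^\top\nabla^2h(z)d$. We fix a feasible point $\bar z=(\bar x,\bar y)$ of (BOP) and set
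$$\Omega:=\{z=(x,y)\mid G(z)\le0,\ g(z)\le0\}.$$
The components of $(G,g)$ that vanish at $\bar z$ form the map $c=(c_i)_{i\in I}$. The following assumptions are in force throughout.

$\mathscr H(1)$: $F$ and $G$ are $C^2$, while $f$ and $g$ are $C^2$ with locally Lipschitz Hessians.

$\mathscr H(2)$: $f(x,\cdot)$ and all $g_j(x,\cdot)$ are convex for every $x$.

$\mathscr H(3)$: $S:=S(\bar x)$ is bounded, and $g(\bar x,y)<0$ for some $y$.

$\mathscr H(4)$: there is $d^\circ$ with $\nabla c(\bar z)d^\circ<0$.

If $G$ is absent, $\mathscr H(4)$ follows from $\mathscr H(2)$ and $\mathscr H(3)$.

Let $\ell(x,y,w):=f(x,y)+w\,g(x,y)$. Its derivatives $\nabla\ell$ and $\nabla^2\ell$ are taken in $(x,y)$. By convexity, all solutions of $(P[x])$ have the same multiplier set $\Lambda(x)$, and $\varphi(x)=\min_y\ell(x,y,w)$ for $w\in\Lambda(x)$. The set $\Lambda:=\Lambda(\bar x)$ is a nonempty polytope. For $\eta\in S$, $w\in\Lambda$ and $u\in\mathbb R^n$, we define

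$$a(\eta,w):=\nabla_x\ell(\bar x,\eta,w),$$

$$V(\eta,w,u):=\left\{v\in\mathbb R^m\ \middle|\ \begin{array}{l}\nabla g_j(\bar x,\eta)(u,v)\le0\ \text{ if } g_j(\bar x,\eta)=0\\ \nabla g_j(\bar x,\eta)(u,v)=0\ \text{ if } w_j>0\end{array}\right\},$$

$$\chi(\eta,w,u):=\inf\{\nabla^2\ell(\bar x,\eta,w)[u,v]\mid v\in V(\eta,w,u)\}\in[-\infty,+\infty].$$

Convex quadratic programs of this type are classical in sensitivity analysis [1, 4, 12]. The next condition is assumed only where it is mentioned.

**LSOSC$_S$.** For all $\eta\in S$ and $w\in\Lambda$, every $v\in V(\eta,w,0)$ with $\nabla^2_{yy}\ell(\bar x,\eta,w)[v]=0$ belongs to the tangent cone of $S$ at $\eta$.

It holds if $(P[\bar x])$ is a linear program or a linearly constrained convex quadratic program, because then $\eta+tv\in S$ for small $t>0$.

### 2.2. Tools from convex analysis

We use four standard facts.

1. *Hoffman's bound* [8]. The distance from a point $p$ to a nonempty polyhedron $\{p'\mid Ap'\le b\}$ is at most $C|(Ap-b)_+|$, where $C$ depends only on $A$.
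2. *Quadratic programs* [6]. A convex quadratic function on a nonempty polyhedron either attains its minimum or has negative slope along a recession direction in the kernel of its Hessian.
3. *Minimax* [13]. Let $X$ be convex and $Y$ compact and convex. If $h$ is convex and lower semicontinuous on $X$, and concave and upper semicontinuous on $Y$, then $\inf_X\max_Yh=\max_Y\inf_Xh$.
4. *Polytopes.* If $p$ belongs to a polytope $D$ and $0<\theta\le1$, then $(1-\theta)p+\theta D$ is a neighborhood of $p$ in $D$. Hence a sequence in $D$ tending to $p$ has the form $(1-\theta_\nu)p+\theta_\nu p_\nu$ with $p_\nu\in D$ and $\theta_\nu\to0$.

### 2.3. First-order properties of the value function

The following result is due to Gol'shtein [7]. We recall its proof.

**Proposition 2.1.** *For $x$ near $\bar x$, the sets $S(x)$ and $\Lambda(x)$ are nonempty and uniformly bounded. For every $u$, the function $(\eta,w)\mapsto a(\eta,w)u$, minimized over $S$ and maximized over $\Lambda$, has a nonempty set $S_u\times\Lambda_u$ of saddle points, with value $\varphi'(\bar x,u)$. If $x_\nu=\bar x+t_\nu u_\nu$ with $t_\nu\downarrow0$ and $u_\nu\to u$, then all cluster points of sequences $(y_\nu,w_\nu)\in S(x_\nu)\times\Lambda(x_\nu)$ lie in $S_u\times\Lambda_u$.*

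*Proof.* Take a closed ball containing $S$ and a Slater point $y^\circ$ in its interior. The part of the lower-level feasible set in this ball is continuous at $\bar x$. Its minimizers therefore cluster in $S$ and are interior to the ball for $x$ near $\bar x$. By convexity they form $S(x)$. Multipliers exist by Slater's condition and are bounded because $\varphi(x)\le\ell(x,y^\circ,w)$.

If $(y_\nu,w_\nu)\to(\eta^*,w^*)$, then $(\eta^*,w^*)\in S\times\Lambda$. For any $(\eta,w)\in S\times\Lambda$, the inequalities $\ell(x_\nu,y_\nu,w)\le\varphi(x_\nu)\le\ell(x_\nu,\eta,w_\nu)$ give
$$a(\eta^*,w)u+o(1)\le\frac{\varphi(x_\nu)-\varphi(\bar x)}{t_\nu}\le a(\eta,w^*)u+o(1).$$
The remaining assertions follow. □

Let $J_0$ be the set of indices $j$ for which $g_j(\bar x,\cdot)$ vanishes on $S$. Every $w\in\Lambda$ is supported in $J_0$. At a point of the relative interior $\operatorname{ri}S$, exactly the constraints in $J_0$ are active.

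**Lemma 2.1.**

*(i) The map $a(\cdot,w)$ is affine on $S$. In particular, $S_u$ is compact and convex.*

*(ii) The gradients $\nabla_yf(\bar x,\cdot)$ and $\nabla_yg_j(\bar x,\cdot)$, $j\in J_0$, are constant on $S$ and orthogonal to $S-S$.*

*(iii) The set $V(\eta,w,u)$ is nonempty if and only if $w$ maximizes $a(\eta,\cdot)u$ over $\Lambda$. It is the same for all such $w$.*

*Proof.* (i) Let $\eta_\theta=(1-\theta)\eta_0+\theta\eta_1$ with $\eta_0,\eta_1\in S$ and $\theta\in[0,1]$. The function
$$x\mapsto(1-\theta)\ell(x,\eta_0,w)+\theta\ell(x,\eta_1,w)-\ell(x,\eta_\theta,w)$$
is nonnegative and vanishes at $\bar x$. Its gradient at $\bar x$ is therefore zero.

(ii) Let $h$ be convex, differentiable and constant on $S$. Then $\nabla h(\eta)(\eta'-\eta)=0$ for $\eta,\eta'\in S$. Thus $\eta'$ also minimizes $h-\nabla h(\eta)(\cdot-\eta)$, and $\nabla h(\eta')=\nabla h(\eta)$.

(iii) Consider the minimization of $\nabla f(\bar x,\eta)(u,v)$ in $v$ under the linearized active constraints. Its dual is $\max_{w\in\Lambda}a(\eta,w)u$, and the assertion is complementary slackness. □

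### 2.4. Partial calmness and exact penalization

By [14], $\bar z$ is a partially calm local solution of (BOP) if and only if, for some $\kappa>0$, it is a local minimizer of

$$\min_{z\in\Omega}\ \kappa F(z)+f(z)-\varphi(x).\tag{LLVF[$\kappa$]}$$

We fix $\kappa>0$ and set
$$\Phi:=\kappa F+f,\qquad P(z):=\Phi(z)-\Phi(\bar z)-\varphi(x)+\varphi(\bar x),\qquad \rho:=\liminf_{\substack{z\to\bar z\\ z\in\Omega\setminus\{\bar z\}}}\frac{2P(z)}{|z-\bar z|^2}.$$

Thus $\rho>0$ means that $\bar z$ is an *isolated local minimizer of order two* of (LLVF[$\kappa$]). It is then also one of (BOP). Conversely, suppose that $\bar z$ is a partially calm local solution of (BOP) with the objective $F-\varepsilon|\cdot-\bar z|^2$, where $\varepsilon>0$. Then $\rho>0$ for some $\kappa$.

## 3. Second-order Necessary Optimality Conditions via (LLVF) Reformulation

The aim of this section is to obtain primal and dual conditions in which $\varphi$ does not appear. We write directions as $d=(u,d_y)$ and put
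$$T:=\{d\mid\nabla c(\bar z)d\le0\},\qquad I(d):=\{i\in I\mid\nabla c_i(\bar z)d=0\},$$
$$E(\eta,w):=\nabla\Phi(\bar z)-(a(\eta,w),0),\qquad H(\gamma,d):=\nabla^2\Phi(\bar z)[d]+\gamma\nabla^2c(\bar z)[d].$$
The set of *critical pairs* and the multiplier sets are
$$\mathscr C:=\{(d,w)\in T\times\Lambda\mid E(\eta,w)d\le0\ \text{ for all }\eta\in S\},$$
$$M(w):=\{(\eta,\gamma)\in S\times\mathbb R^I_+\mid E(\eta,w)+\gamma\nabla c(\bar z)=0\}.$$
The sets $M(w)$ are convex by Lemma 2.1(i), and uniformly bounded by $\mathscr H(4)$. We call $\bar z$ *stationary* if $M(w)\neq\emptyset$ for every $w\in\Lambda$.

**Lemma 3.1.** *Let $\bar z$ be stationary or a local minimizer of* (LLVF[$\kappa$]). *Then*
$$\nabla\Phi(\bar z)d\ge\varphi'(\bar x,u)\quad\text{for all }d\in T.\tag{3.1}$$
*If $(d,w)\in\mathscr C$, then equality holds and $w\in\Lambda_u$. If moreover $(\eta,\gamma)\in M(w)$ and $\chi(\eta,w,u)<+\infty$, then $\eta\in S_u$.*

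*Proof.* At a local minimizer, use the feasible directions $d+\varepsilon d^\circ$ and let $\varepsilon\downarrow0$. At a stationary point, take $w\in\Lambda_u$ and $(\eta,\gamma)\in M(w)$, so that $\nabla\Phi(\bar z)d\ge a(\eta,w)u\ge\varphi'(\bar x,u)$.

For a critical pair,
$$\varphi'(\bar x,u)\le\nabla\Phi(\bar z)d\le\min_{\eta\in S}a(\eta,w)u\le\varphi'(\bar x,u).$$
If $(\eta,\gamma)\in M(w)$, then $E(\eta,w)d=-\gamma\nabla c(\bar z)d\ge0$, whence $a(\eta,w)u=\varphi'(\bar x,u)$. Lemma 2.1(iii) completes the proof. □

The next lemma replaces the usual lower-level second-order condition. Kiselman [9] used convexity and Lipschitz Hessians for a similar purpose in his study of plane shadows of convex bodies.

**Lemma 3.2.** *Let $w\in\Lambda_u$. Either $\chi(\cdot,w,u)\equiv-\infty$ on $S_u$, or this function is finite, convex and lower semicontinuous on $S_u$. In the second case, for $x(t)=\bar x+tu+\frac12t^2r_x$,*
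$$\liminf_{t\downarrow0}\frac{\varphi(x(t))-\varphi(\bar x)-t\varphi'(\bar x,u)}{t^2/2}\ \ge\ \min_{\eta\in S_u}\{a(\eta,w)r_x+\chi(\eta,w,u)\}.\tag{3.2}$$

*Proof.* Write $\chi(\eta)$ for $\chi(\eta,w,u)$. By Lemma 2.1(iii), $\chi<+\infty$ on $S_u$. Suppose that $\chi(\eta_0)$ is finite for some $\eta_0\in S_u$. The corresponding quadratic program has a solution $v_0$ and a multiplier $\mu$ with
$$\nabla(\nabla_y\ell)(\bar x,\eta_0,w)(u,v_0)+\mu\nabla_yg(\bar x,\eta_0)=0.$$
Here $\mu_j\ge0$ if $w_j=0$, and $\mu_j=0$ unless $g_j(\bar x,\eta_0)=\nabla g_j(\bar x,\eta_0)(u,v_0)=0$.

Put $w_t=w+t\mu$, which is nonnegative for small $t$, and $\zeta_t=(x(t),\eta_0+tv_0)$. Then $\mu g(\zeta_t)=O(t^2)$, and $\mathscr H(1)$ gives $\nabla_y\ell(\zeta_t,w_t)=\frac12t^2b_t$ with $b_t$ bounded. The gradient inequality at $\zeta_t$ yields, for all $y$,
$$\ell(x(t),y,w_t)\ge\varphi(\bar x)+t\varphi'(\bar x,u)+\tfrac{t^2}2\big(a(\eta_0,w)r_x+\chi(\eta_0)+b_t(y-\eta_0)\big)+o(t^2),\tag{3.3}$$
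with a remainder independent of $y$.

Take first $r_x=0$, and fix a cluster point $b$ of $b_t$. Let $\eta\in S_u$, $v\in V(\eta,w,u)$ and $y=\eta+tv$. We have $g_j(x(t),y)=O(t^2)$ if $w_j>0$, and $g_j(x(t),y)\le O(t^2)$ otherwise. Hence $\mu g(x(t),y)\le O(t^2)$. Expanding the left side of (3.3), we obtain
$$\nabla^2\ell(\bar x,\eta,w)[u,v]\ge\chi(\eta_0)+b(\eta-\eta_0).$$
So $\chi$ is finite on $S_u$. The argument then applies at every $\eta_0\in S_u$, and $\chi$ is the supremum of its affine minorants.

Finally, let $r_x$ be arbitrary and let $t_\nu$ realize the lower limit in (3.2). By Proposition 2.1, we may take $y_\nu\in S(x(t_\nu))$ converging to some $\eta_0\in S_u$. Since $\varphi(x(t_\nu))\ge\ell(x(t_\nu),y_\nu,w_{t_\nu})$, inequality (3.3) at this $\eta_0$ proves (3.2). □

We can now state the primal conditions.

**Theorem 3.1.** *Assume $\mathscr H(1)$–$\mathscr H(4)$, and let $\bar z$ be a local minimizer of* (LLVF[$\kappa$]). *For every $(d,w)\in\mathscr C$, no $r=(r_x,r_y)$ solves the system*
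$$\max_{\eta\in S_u}\{E(\eta,w)r+\nabla^2\Phi(\bar z)[d]-\chi(\eta,w,u)\}<0,\tag{3.4}$$
$$\nabla c_i(\bar z)r+\nabla^2c_i(\bar z)[d]\le0,\qquad i\in I(d).\tag{3.5}$$

*Proof.* Suppose that $r$ is a solution. Then $\chi(\cdot,w,u)$ is finite on $S_u$. Adding a small positive multiple of $d^\circ$ to $r$ preserves (3.4) and makes (3.5) strict. Thus $z(t)=\bar z+td+\frac12t^2r$ lies in $\Omega$ for small $t>0$. By Lemmas 3.1 and 3.2, $\limsup 2P(z(t))/t^2$ is at most the left side of (3.4). This contradicts local minimality. □

Since the expression in (3.4) is concave in $\eta$, it can be dualized.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $(d,w)\in\mathscr C$ there are $\eta\in S_u$ and $\gamma\in\mathbb R_+^I$ such that*
$$\kappa\nabla F(\bar z)+\nabla f(\bar z)-(\nabla_x\ell(\bar x,\eta,w),0)+\sum_{i\in I}\gamma_i\nabla c_i(\bar z)=0,\tag{3.6}$$
$$\kappa\nabla^2F(\bar z)[d]+\nabla^2f(\bar z)[d]+\sum_{i\in I}\gamma_i\nabla^2c_i(\bar z)[d]\ \ge\ \chi(\eta,w,u).\tag{3.7}$$
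*In particular, $\bar z$ is stationary.*

*Proof.* We proceed in two cases.

**(a)** Let $\chi(\cdot,w,u)$ be finite on $S_u$. The polyhedron $R$ defined by (3.5) contains all large multiples of $d^\circ$. By Theorem 3.1, Lemma 3.2 and the minimax theorem, some $\eta\in S_u$ satisfies
$$\inf_{r\in R}E(\eta,w)r+\nabla^2\Phi(\bar z)[d]\ge\chi(\eta,w,u).$$
Linear programming duality gives $\gamma\ge0$ satisfying (3.6) for which the infimum equals $\gamma\nabla^2c(\bar z)[d]$. This is (3.7).

**(b)** Let $\chi(\cdot,w,u)\equiv-\infty$ on $S_u$. Only (3.6) has to be proved. Take $r$ with $\nabla c_i(\bar z)r\le0$ for $i\in I(d)$, so that $d+sr\in T$ for small $s>0$. For $\eta_s\in S_{u+sr_x}$, Lemma 3.1 gives
$$\nabla\Phi(\bar z)(d+sr)\ge\varphi'(\bar x,u+sr_x)\ge a(\eta_s,w)(u+sr_x)\ge\nabla\Phi(\bar z)d+s\,a(\eta_s,w)r_x.$$
The points $\eta_s$ cluster in $S_u$, so $\max_{\eta\in S_u}E(\eta,w)r\ge0$. The minimax theorem and Farkas' lemma yield (3.6).

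The last assertion follows because $(0,w)\in\mathscr C$ for every $w\in\Lambda$. □

**Remark 3.1.** In [5, Theorem 3.1], the contribution of $\varphi$ is taken to be $\varphi'(\bar x,r_x)+\varphi''(\bar x,u)$. This is not valid for nonsmooth $\varphi$ in general. Take $f=y$, $g=(x-y,-x-y,y-1)$, $G=-x$, $F=x-y+x^2$ and $\kappa=1$. Then $\varphi(x)=|x|$ and $P=x^2$ on $\Omega$. For $d=(1,1)$, the system of [5] reads $r_x-|r_x|+2<0$, $r_x<r_y$, and it is solved by $(-2,0)$. We therefore do not rely on that theorem.

## 4. Isolated Local Minimizers of Order Two

We now compare $\rho$ with the modulus supplied by the dual conditions. Put
$$Q(d,w):=\sup_{(\eta,\gamma)\in M(w)}\{H(\gamma,d)-\chi(\eta,w,u)\}.$$
If $\bar z$ is stationary, let
$$\sigma:=\inf\{Q(d,w)\mid(d,w)\in\mathscr C,\ |d|=1\},$$
with $\inf\emptyset=+\infty$. Otherwise let $\sigma:=-\infty$. This number depends only on derivatives of order at most two of the data at points of $\{\bar x\}\times S$.

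For real $\varepsilon<\rho$, Theorem 3.2 applies with $F$ replaced by $F-\frac{\varepsilon}{2\kappa}|\cdot-\bar z|^2$. Consequently,
$$\rho\le\sigma.\tag{4.1}$$
We say that there is *no gap* if $\rho=\sigma$. For the reverse inequality, we need one sequence of multipliers in $\Lambda$ which gives upper estimates of $\varphi$ at all points of $S$ simultaneously.

**Lemma 4.1.** *Let $x_\nu=\bar x+t_\nu u_\nu$ with $t_\nu\downarrow0$ and $u_\nu\to u$, and let $w_\nu\in\Lambda(x_\nu)$ converge to $\bar w$. There are $\hat w_\nu\in\Lambda$ converging to $\bar w$ and a constant $C$ such that*
$$\Delta_\nu(\eta):=\frac{2}{t_\nu^2}\big(\varphi(x_\nu)-\varphi(\bar x)-t_\nu a(\eta,\hat w_\nu)u_\nu\big)$$
*satisfies $\sup_S\Delta_\nu\le C$ for large $\nu$, and $\limsup_\nu\Delta_\nu(\eta)\le\chi(\eta,\bar w,u)$ for every $\eta\in S$.*

*Proof.* Obtain $w^0_\nu$ from $w_\nu$ by setting the components outside $J_0$ to zero. By Lemma 2.1(ii), $b_\nu:=\nabla_y\ell(\bar x,\eta,w_\nu^0)$ is independent of $\eta\in S$ and orthogonal to $S-S$. It tends to zero. Consider the system
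$$w\ge0,\qquad w_j=0\ \ (j\notin J_0),\qquad w_j\le w^0_{\nu,j}\ \ (\bar w_j=0),\qquad \nabla_y\ell(\bar x,\eta,w)=0.$$
It is solved by $\bar w$, and $w_\nu^0$ can violate only its last equation. Hoffman's bound gives a solution $\hat w_\nu\in\Lambda$ with $|\hat w_\nu-w_\nu^0|\le C_0|b_\nu|$.

Fix $\eta^\circ\in\operatorname{ri}S$ and a Lipschitz constant $L$ of $g$ near $\{\bar x\}\times S$. Choose $K>0$ with $Kg_j(\bar x,\eta^\circ)+L\le-1$ for $j\notin J_0$. Let $n_\nu=b_\nu^\top/|b_\nu|$, or $n_\nu=0$ if $b_\nu=0$. Given $\eta\in S$, $v\in\mathbb R^m$ and $\delta>0$, put
$$v_\nu=v+\delta\big(K(\eta^\circ-\eta)-n_\nu\big),\qquad\zeta_\nu=(x_\nu,\eta+t_\nu v_\nu).$$
Whenever $g_j(\zeta_\nu)\le0$ for all $j\notin J_0$, we have $\varphi(x_\nu)\le\ell(\zeta_\nu,w_\nu)\le\ell(\zeta_\nu,w_\nu^0)$. Taylor's formula then gives
$$\Delta_\nu(\eta)\le\frac2{t_\nu}\Big[(w_\nu^0-\hat w_\nu)\nabla g(\bar x,\eta)(u_\nu,v)-\delta|b_\nu|\Big]+\nabla^2\ell(\bar x,\eta,\bar w)[u_\nu,v_\nu]+o(1),\tag{4.2}$$
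uniformly for $\eta\in S$ and bounded $v_\nu$.

Take first $v=0$ and a large constant $\delta$. By convexity, $g_j(\zeta_\nu)\le t_\nu(L|u_\nu|-\delta)\le0$ for $j\notin J_0$. The bracket in (4.2) is at most $(C_0L|u_\nu|-\delta)|b_\nu|\le0$. This proves the uniform bound.

Next take $v\in V(\eta,\bar w,u)$ and $\delta=\delta_\nu=(t_\nu+|u_\nu-u|)^{1/2}$. If $j\notin J_0$ is active at $\eta$, then $\nabla_yg_j(\bar x,\eta)(\eta^\circ-\eta)\le g_j(\bar x,\eta^\circ)$, and so
$$g_j(\zeta_\nu)\le t_\nu(-\delta_\nu+O(\delta_\nu^2))<0$$
for large $\nu$. Inactive constraints remain inactive. The choice of $\hat w_\nu$ ensures that $(w_\nu^0-\hat w_\nu)\nabla g(\bar x,\eta)(u,v)\le0$. Thus the bracket in (4.2) is at most $(C_0L\delta_\nu^2-\delta_\nu)|b_\nu|\le0$. Since $v_\nu\to v$, taking the infimum over $v$ finishes the proof. □

**Theorem 4.1.** *Assume $\mathscr H(1)$–$\mathscr H(4)$ and one of the following conditions:*

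*(a) for all $w,w'\in\Lambda$, the difference $a(\eta,w)-a(\eta,w')$ is independent of $\eta\in S$;*

*(b) $S$ is a segment and* LSOSC$_S$ *holds.*

*Then $\rho=\sigma$. In particular, $\bar z$ is an isolated local minimizer of order two of* (LLVF[$\kappa$]) *if and only if $\sigma>0$.*

*Proof.* In view of (4.1), suppose that $\rho<\rho_1<\rho_2<\sigma$ for some real $\rho_1,\rho_2$. Then $\bar z$ is stationary. We derive a contradiction in several steps.

**Step 1: Admissible pairs.** Choose $z_\nu=\bar z+t_\nu d_\nu\in\Omega$ with $t_\nu\downarrow0$, $|d_\nu|=1$ and $2P(z_\nu)\le\rho_1t_\nu^2$. We may assume that $d_\nu\to d=(u,d_y)$ and that some $w_\nu\in\Lambda(x_\nu)$ converge to $\bar w$. With $\hat w_\nu$ from Lemma 4.1, define the affine functions
$$\beta_\nu(\eta):=\frac2{t_\nu}E(\eta,\hat w_\nu)d_\nu,\qquad\eta\in S.$$
We have $2P(z_\nu)/t_\nu^2=\beta_\nu(\eta)+\nabla^2\Phi(\bar z)[d]-\Delta_\nu(\eta)+o(1)$. Hence, for a constant $C$ and large $\nu$,
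$$\sup_S\beta_\nu\le C,\qquad\limsup_\nu\beta_\nu(\eta)\le\rho_1-\nabla^2\Phi(\bar z)[d]+\chi(\eta,\bar w,u).\tag{4.3}$$
In particular, $(d,\bar w)\in\mathscr C$. Since $c(z_\nu)\le0$, we also have
$$\frac2{t_\nu}E(\eta,w)d_\nu=-\frac2{t_\nu}\gamma\nabla c(\bar z)d_\nu\ge\gamma\nabla^2c(\bar z)[d]+o(1),\tag{4.4}$$
uniformly in $w\in\Lambda$ and $(\eta,\gamma)\in M(w)$.

Call $(\eta,\gamma)\in S\times\mathbb R^I_+$ *admissible* if $\limsup_\nu\beta_\nu(\eta)\ge\gamma\nabla^2c(\bar z)[d]$. By (4.3), every admissible pair satisfies
$$H(\gamma,d)-\chi(\eta,\bar w,u)\le\rho_1.\tag{4.5}$$
Because $\beta_\nu$ is affine and at most $C$, the pair $(\eta,\gamma)$ is admissible as soon as, along a subsequence,
$$\beta_\nu\big((1-\theta_\nu)\eta+\theta_\nu\eta_\nu'\big)\ge\gamma\nabla^2c(\bar z)[d]+o(1),\qquad\eta'_\nu\in S,\quad 0\le\theta_\nu\to0.\tag{4.6}$$

**Step 2: Case (a).** Here $a$ is jointly affine on $S\times\Lambda$, so the graph of $M$ is convex. Write $\hat w_\nu=(1-\theta_\nu)\bar w+\theta_\nu w'_\nu$ with $w_\nu'\in\Lambda$ and $\theta_\nu\to0$, and choose $(\eta'_\nu,\gamma'_\nu)\in M(w'_\nu)$. For any $(\eta,\gamma)\in M(\bar w)$,
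$$(1-\theta_\nu)(\eta,\gamma)+\theta_\nu(\eta'_\nu,\gamma'_\nu)\in M(\hat w_\nu).$$
Thus (4.4) implies (4.6). Every element of $M(\bar w)$ is admissible, and (4.5) gives $Q(d,\bar w)\le\rho_1<\sigma$, a contradiction.

**Step 3: Case (b), dependence of $\chi$ on the multiplier.** We first show that $\chi(\cdot,\cdot,u)$ is finite on $S_u\times\Lambda_u$. The recession cone of $V(\eta,w,u)$ is $V(\eta,w,0)$. By LSOSC$_S$, a recession direction with zero curvature has the form $s(\eta'-\eta)$ with $s\ge0$ and $\eta'\in S$. The slope of the quadratic objective in this direction is
$$2s\big(a(\eta',w)-a(\eta,w)\big)u\ge0.$$
Hence the quadratic program attains its minimum.

By Lemma 3.2, each $\chi(\cdot,w,u)$ is convex and lower semicontinuous on $S_u$. As $S_u$ is a segment or a point, it is continuous there. By Lemma 2.1(iii), each $\chi(\eta,\cdot,u)$ is concave on $\Lambda_u$. This set is a polytope, since $S$ is a segment. Therefore $\chi(\cdot,\cdot,u)$ is bounded below on $S_u\times\Lambda_u$, and there is $C'$ such that
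$$\chi(\eta,(1-\theta)\bar w+\theta w',u)\ge\chi(\eta,\bar w,u)-C'\theta\qquad(\eta\in S_u,\ w'\in\Lambda_u,\ \theta\in[0,1]).\tag{4.7}$$

Call $(\eta,\gamma)$ *good* if $\eta\in S_u$ and $H(\gamma,d)-\chi(\eta,\bar w,u)\ge\rho_2$. Limits of good pairs are good, and by (4.5) no good pair is admissible. By Lemma 3.1, (4.7) and $\sigma>\rho_2$, we can choose $\delta\in(0,1)$ so that the polytope $D=(1-\delta)\bar w+\delta\Lambda$ has the following property:
$$\text{if } w\in D \text{ and } (d,w)\in\mathscr C,\text{ then } M(w)\text{ contains a good pair.}\tag{4.8}$$

**Step 4: Case (b), reduction to an edge.** Let $\eta^0,\eta^1$ be the endpoints of $S$. For large $\nu$ we have $\hat w_\nu\in D$. Minimize $E(\eta^1,w)d_\nu$ over
$$\{w\in D\mid E(\eta^0,w)d_\nu=E(\eta^0,\hat w_\nu)d_\nu\}.$$
A vertex solution $\tilde w_\nu$ lies on a face of $D$ of dimension at most one, and
$$\frac2{t_\nu}E(\eta,\tilde w_\nu)d_\nu\le\beta_\nu(\eta)\quad\text{for all }\eta\in S.\tag{4.9}$$
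Passing to a subsequence, we write $\tilde w_\nu=\tilde w+\omega_\nu e$, where $\tilde w,\tilde w+e\in D$ are fixed and $0\le\omega_\nu\to0$. By (4.3) and (4.9), $(d,\tilde w)\in\mathscr C$. Since $S$ is a polytope, (4.4), (4.6) and (4.9) show that
$$\text{every cluster point of a sequence }(\eta_\nu,\gamma_\nu)\in M(\tilde w_\nu)\text{ is admissible.}\tag{4.10}$$

If $(d,\tilde w_\nu)\in\mathscr C$ for infinitely many $\nu$, then (4.8) and (4.10) produce a good admissible pair, which is impossible. So we may assume that $(d,\tilde w_\nu)\notin\mathscr C$ for all $\nu$. Then $\omega_\nu>0$, and the affine function
$$h(\eta):=\big(E(\eta,\tilde w+e)-E(\eta,\tilde w)\big)d$$
is not identically zero on $S$.

Choose a good pair $(\tilde\eta,\tilde\gamma)\in M(\tilde w)$. By stationarity, we may also choose $(\eta_\nu,\gamma_\nu)\in M(\tilde w_\nu)$ converging, along a subsequence, to some $(\eta^*,\gamma^*)\in M(\tilde w)$. There are two possibilities.

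**(i)** $\eta^*=\tilde\eta$. The system $\gamma\ge0$, $\gamma\nabla c(\bar z)=-E(\eta_\nu,\tilde w_\nu)$ is solvable, and its residual at $\tilde\gamma$ tends to zero. By Hoffman's bound we can choose $\gamma_\nu\to\tilde\gamma$. Then $(\tilde\eta,\tilde\gamma)$ is admissible by (4.10).

**(ii)** $\eta^*\ne\tilde\eta$. Since $(\tilde\eta,\tilde w)\in S_u\times\Lambda_u$, we have $h(\tilde\eta)\ge0$. Moreover,
$$\omega_\nu h(\eta_\nu)\ge E(\eta_\nu,\tilde w_\nu)d=-\gamma_\nu\nabla c(\bar z)d\ge0,$$
so $h(\eta^*)\ge0$. As $S$ is one-dimensional, $h$ is positive strictly between $\tilde\eta$ and $\eta^*$. For $0<\theta<1$, let
$$(\eta^\theta,\gamma^\theta)=(1-\theta)(\tilde\eta,\tilde\gamma)+\theta(\eta^*,\gamma^*)\in M(\tilde w).$$
For large $\nu$,
$$E(\eta^\theta,\tilde w_\nu)d_\nu=E(\eta^\theta,\tilde w)d_\nu+\omega_\nu\big(h(\eta^\theta)+o(1)\big)\ge E(\eta^\theta,\tilde w)d_\nu.$$
Now (4.3), (4.4) and (4.9) give
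$$\gamma^\theta\nabla^2c(\bar z)[d]\le(1-\theta)\limsup_\nu\beta_\nu(\tilde\eta)+\theta C.$$
Letting $\theta\downarrow0$ shows that $(\tilde\eta,\tilde\gamma)$ is admissible.

In both situations a good pair is admissible, a contradiction. □

**Corollary 4.1.** *Under $\mathscr H(1)$–$\mathscr H(4)$, there is no gap in each of the following cases: $S$ is a singleton; $\Lambda$ is a singleton; $g(x,y)=g^1(x)+g^2(y)$; $f$ and all $g_j$ are jointly convex.*

*Proof.* Condition (a) is evident in the first three cases. In the last one, the convex function $\ell(\cdot,\cdot,w)$ is constant on $\{\bar x\}\times S$. Its gradient is constant there, as in Lemma 2.1(ii). □

**Example 4.1.** Let $\bar z=0\in\mathbb R^2\times\mathbb R^2$, $\kappa=1$ and
$$F=2x_1-y_1+\lambda x_2^2+|y|^2,\quad G=-x_1,\quad f=y_1+y_2^4-4x_2^2y_2,\quad g_{1,2}=\pm x_1+x_2^2-y_1.$$
Here $S(x)=\{(|x_1|+x_2^2,|x_2|^{2/3})\}$ is not calm, $\Lambda$ is a segment, and $\varphi$ is not differentiable. The lower-level second-order sufficient condition fails. Equation (3.6) gives the multiplier $2-w_1+w_2>0$ for $G$ and zero for $g$. Critical pairs have $u_1=0$, and
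$$Q(d,w)=2(\lambda-1)u_2^2+2|d_y|^2.$$
Hence $\rho=2\min\{\lambda-1,1\}$. For $\lambda>1$, the origin is a partially calm isolated local minimizer of order two of (BOP).

## 5. Sharpness of the Threshold

In this section, we fix a convex program
$$\min_y\{f^0(y)\mid g^0(y)\le0\}\tag{$P_0$}$$
with $C^{2,1}$ data, a Slater point and a nonempty bounded solution set $S$. Its Lagrangian is $\ell^0$ and its multiplier set is $\Lambda$. An *extension* of $(P_0)$ consists of a problem (BOP), a feasible point $\bar z$ and a number $\kappa>0$ such that $\mathscr H(1)$–$\mathscr H(4)$ hold, $f(\bar x,\cdot)=f^0$ and $g(\bar x,\cdot)=g^0$. The cones $V(\eta,w,0)$ and the condition LSOSC$_S$ depend only on $(P_0)$.

**Theorem 5.1.** *Let $\dim S\ge1$, $\dim\Lambda\ge1$ and $\bar y\in\operatorname{ri}S$. Suppose that there are linearly independent vectors $e_1,e_2$, with $e_1$ parallel to $S$, such that*
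$$\pm e_2\in V(\bar y,w,0)\quad\text{and}\quad\nabla^2\ell^0(\bar y,w)[e_2]=0\qquad\text{for all }w\in\Lambda.\tag{5.1}$$
*Such vectors always exist if $\dim S\ge2$. Then $(P_0)$ has an extension with two leader variables, and with $f-f^0$ and $g-g^0$ affine in $y$, in which $\sigma\ge1$ although $\bar z$ is not a local solution of* (BOP).

*Proof.* Every vector parallel to $S$ satisfies (5.1), by Lemma 2.1(ii) and because $\ell^0(\cdot,w)$ is constant on $S$. This proves the assertion about $\dim S\ge2$.

Scale $e_1$ so that $\bar y\pm e_1\in S$. Choose affine functions $\pi_1,\pi_2$ of $y$, vanishing at $\bar y$, with $\nabla\pi_i\,e_k=\delta_{ik}$. Choose an affine function $\omega(w)=\lambda_0+\sum_j\lambda_jw_j$ with $\omega(\Lambda)\supset[0,1]$. For $x\in\mathbb R^2$, put $B(x,y)=\pi_1(y)x_2+\pi_2(y)x_1$ and
$$f=f^0+\lambda_0B-\pi_1x_1^2-\pi_2x_2,\qquad g_j=g_j^0+\lambda_jB,\qquad F=|y-\bar y|^2-\tfrac12x_1^2-f.$$
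There is no $G$. We take $\bar z=(0,\bar y)$ and $\kappa=1$. With $\omega=\omega(w)$,
$$\ell(x,y,w)=\ell^0(y,w)+\pi_1(y)(\omega x_2-x_1^2)+\pi_2(y)(\omega x_1-x_2).\tag{5.2}$$

**Step 1: Descent along a cusp.** Let $x(\tau)=(\tau^2,\tau^3)$ with $0<\tau\le1$, and choose $w\in\Lambda$ with $\omega(w)=\tau$. Then $\ell(x(\tau),\cdot,w)=\ell^0(\cdot,w)$ and $g(x(\tau),\bar y)=g^0(\bar y)$. Thus $\bar y\in S(x(\tau))$. Since $F(x(\tau),\bar y)=F(\bar z)-\tau^4/2$, the point $\bar z$ is not a local solution.

**Step 2: The strict conditions hold.** We have $\nabla\Phi(\bar z)=0$, $H(0,d)=2|d_y|^2-u_1^2$ and
$$a(\eta,w)u=\pi_1(\eta)\,\omega u_2+\pi_2(\eta)(\omega u_1-u_2).$$
Hence $(\bar y,0)\in M(w)$ for all $w$, and $\bar z$ is stationary. Let $(d,w)\in\mathscr C$. Testing with $\eta=\bar y\pm e_1$ gives $\omega u_2=0$. Three cases remain.

**(a)** If $u=0$, then $\chi(\bar y,w,0)=0$ and $Q(d,w)\ge2|d|^2$.

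**(b)** If $u\ne0$ and $(\omega,u_2)\ne(0,0)$, then $\omega u_1-u_2\ne0$. As $\nabla_xg(0,\bar y)=0$, the set $V(\bar y,w,u)$ contains $\mathbb Re_2$. By (5.1) and (5.2),
$$\nabla^2\ell(0,\bar y,w)[u,se_2]=2s(\omega u_1-u_2).$$
Thus $\chi(\bar y,w,u)=-\infty$ and $Q(d,w)=+\infty$.

**(c)** If $\omega=u_2=0$, take $\eta=\bar y+e_1$. Then $a(\eta,w)=0$, so $(\eta,0)\in M(w)$. Also $\nabla_xg(0,\eta)u=0$, so $0\in V(\eta,w,u)$ and $\chi(\eta,w,u)\le-2u_1^2$. Therefore $Q(d,w)\ge2|d_y|^2+u_1^2\ge|d|^2$.

It follows that $\sigma\ge1$. □

Combining the two preceding theorems gives the threshold.

**Theorem 5.2.** *Suppose that $(P_0)$ satisfies* LSOSC$_S$, *or that $\dim S\ne1$. The following statements are equivalent:*

*(i) every extension of $(P_0)$ satisfies $\rho=\sigma$;*

*(ii) in every extension of $(P_0)$, the condition $\sigma>0$ implies that $\bar z$ is a local solution of* (BOP);

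*(iii) $\dim S\le1$ or $\dim\Lambda=0$.*

*Proof.* Theorem 4.1 and Corollary 4.1 give (iii)⇒(i). Section 2.4 gives (i)⇒(ii), and Theorem 5.1 gives (ii)⇒(iii). □

**Remark 5.1.** For $\dim S=1$, the hypothesis LSOSC$_S$ cannot be omitted. Take $f^0=y_0+y_2^4$ and $g^0=(-y_0,-y_0,y_1-1,-y_1-1)$. Both $S$ and $\Lambda$ are segments, and Theorem 5.1 applies with $e_2$ along the $y_2$-axis.

One might hope to close the gap by using more singular arcs or higher derivatives. We rule out both, for any fixed order, with one family of problems.

Let $A,B_1,\dots,B_k$ be polynomial maps vanishing at $0$, and let $b\ge0$ be a convex polynomial with $b(0)=0$. The follower chooses $(y,s)$ and solves
$$\min\Big\{b(y)+\langle A(x),y\rangle+\sum_{i=1}^ks_i\ \Big|\ \pm\langle B_i(x),y\rangle\le s_i,\ \pm y_j\le1\Big\}.\tag{5.3}$$
Put $R(x,\omega)=\sum_i\omega_iB_i(x)-A(x)$. The minimax theorem gives
$$-\varphi(x)=\min_{\omega\in[-1,1]^k}\ \max_{|y|_\infty\le1}\{\langle R(x,\omega),y\rangle-b(y)\}\ \ge0.\tag{5.4}$$
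We take $\bar z=0$, no $G$, and
$$F=F_0(x)+|y|^2+|s|^2-\langle A(x),y\rangle-\sum_is_i,$$
where $F_0$ is a quadratic form. Assumptions $\mathscr H(1)$–$\mathscr H(4)$ hold. For $\kappa=1$,
$$P(z)\ge F_0(x)+|y|^2+|s|^2-\varphi(x).\tag{5.5}$$
Every point $(x,0,0)$ lies in $\Omega$, and there $f=0$ and $F=F_0(x)$.

**Proposition 5.1.** *For each $k\ge1$ there is a bilevel program satisfying $\mathscr H(1)$–$\mathscr H(4)$, with $k+1$ leader variables and a lower level linear in its $3k$ variables, which has the following properties. The point $\bar z=0$ is not a local solution. Nevertheless, for $\kappa=1$ and some $\varepsilon>0$, every $C^\infty$ arc $z(\tau)=\tau^\mu d+o(\tau^\mu)$ with $d\ne0$ and integer $1\le\mu<2^k$ satisfies $P(z(\tau))\ge\varepsilon|z(\tau)|^2$ for small $\tau>0$.*

*Proof.* Let $x=(x_0,\dots,x_k)$ and abbreviate $x_{k+1}:=x_0^2$. Let $R$ have the $2k$ components
$$\omega_ix_0-x_i,\qquad\omega_ix_i-x_{i+1}\qquad(i=1,\dots,k).$$
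Take $b=0$, $\varepsilon=1/(16(k+2))$ and $F_0=-\varepsilon|x|^2$. By (5.4), $-\varphi(x)=\min_\omega|R(x,\omega)|_1$.

For $\omega_i=\tau^{2^{i-1}}$, $x_0=\tau^{2^k}$ and $x_i=\omega_ix_0$, we have $R=0$. Then $(x,0,0)$ is feasible for (BOP) and $F<0$. So $\bar z$ is not a local solution.

Let $Z=\{x\mid-\varphi(x)<2\varepsilon|x|^2\}$. For $x\notin Z$, (5.5) gives $P(z)\ge\varepsilon|z|^2$. For small $x\in Z$, take an optimal $\omega$. From $|x_i|\le|x_0|+2\varepsilon|x|^2$ we get $|x|^2\le(k+2)x_0^2$. Thus $x_0\neq0$, and all components of $R$ are at most $x_0^2/8$ in absolute value. The ratios $p_i=x_i/x_0$ therefore satisfy
$$|p_i|\le2,\qquad|p_i^2-p_{i+1}|\le\tfrac38|x_0|\quad(1\le i\le k),\qquad p_{k+1}=x_0.$$
By downward induction, $|p_1|$ is comparable to $|x_0|^{1/2^k}$. So $|x_1|$ is comparable to $|x|^{1+1/2^k}$ on $Z$ near $0$.

Now consider an arc as in the statement. If the $x$-part of $d$ is zero, (5.4) and (5.5) give the claim. Otherwise, a sequence $\tau_\nu\downarrow0$ with $x(\tau_\nu)\in Z$ would make $|x_1(\tau_\nu)|$ comparable to $\tau_\nu^{\mu+\mu/2^k}$. This exponent is not an integer, which is impossible for a $C^\infty$ function. □

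**Proposition 5.2.** *For each $N$ there are two polynomial bilevel programs satisfying $\mathscr H(1)$–$\mathscr H(4)$, with the same $F$, $g$, $S$ and $\Lambda$ and with $\dim S=\dim\Lambda=1$, whose functions $f$ have the same derivatives up to order $N$ on $\mathbb R^n\times S$. In the first, $\bar z$ is an isolated local minimizer of order two of* (LLVF[1]). *In the second, it is not a local minimizer of* (LLVF[$\kappa$]) *for any $\kappa>0$.*

*Proof.* Choose $l\ge2$ with $2l>N$. In (5.3) take $k=1$, $x=(x_1,\dots,x_l,\xi)$ and
$$R_0=\omega\xi-x_1^2,\qquad R_j=\omega x_j-x_{j+1}\ \ (1\le j<l),\qquad R_l=\omega x_l,\qquad R_{l+1}=\xi.$$
Let $F_0=|x|^2-\frac54x_1^2$ and $b(y)=\sum_{j=1}^{l+1}y_j^\alpha$, where $\alpha=2l+4$ in the first program and $\alpha=2l$ in the second. In both, $S$ is the segment $|y_0|\le1$ of the $y_0$-axis, and $\Lambda$ is the segment $w_1+w_2=1$, $w\ge0$, of multipliers for the two constraints on $s$. The derivatives agree as stated. For small $x$, (5.4) becomes
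$$-\varphi(x)=\min_{|\omega|\le1}\Big\{|R_0|+C_\alpha\sum_{j=1}^{l+1}|R_j|^{\alpha/(\alpha-1)}\Big\},\qquad C_\alpha>0.$$

Let $\alpha=2l+4$, and suppose that $-\varphi(x)<x_1^2/2$ along a sequence $x\to0$. For optimal $\omega$, we have $R_j=O(|x_1|^{2-2/\alpha})$ for $j\ge1$. The identity $\omega^lx_1=\sum_{j=1}^l\omega^{l-j}R_j$ gives $\omega=O(|x_1|^{(\alpha-2)/(\alpha l)})$. Hence
$$\omega\xi=O(|x_1|^{2+2/(\alpha l)})=o(x_1^2),$$
and $|R_0|=(1+o(1))x_1^2$, a contradiction. So $-\varphi(x)\ge x_1^2/2$ near $0$, and (5.5) gives $P(z)\ge|z|^2/4$.

Let $\alpha=2l$. For $t\downarrow0$, take $\omega=t^{1/l}|\log t|$, $x_j=\omega^{j-1}t$ and $\xi=t^2/\omega$. Then
$$R_0=\dots=R_{l-1}=0,\qquad R_l=t^2|\log t|^l,\qquad R_{l+1}=t^{2-1/l}/|\log t|.$$
It follows that $\varphi(x)=o(t^2)$, while $|x|^2=t^2+o(t^2)$. At $(x,0,0)$ we obtain
$$\kappa F+f-\varphi=-\kappa t^2/4+o(t^2)<0.\qquad\square$$

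Proposition 5.2 concerns the penalized problem. It does not assert that $\bar z$ fails to solve (BOP) in the second program.

## Conclusion

For a convex lower level satisfying $\mathscr H(1)$–$\mathscr H(4)$, we obtained dual second-order necessary conditions at every partially calm local solution, with no smoothness of the value function. If the lower-level solution or multiplier is unique, second derivatives determine the growth modulus of the penalized problem exactly. When both sets are segments, no fixed number of derivatives determines it in general. Under LSOSC$_S$, and hence for linear lower levels, the conditions have no gap in all extensions precisely when $\dim S\le1$ or $\dim\Lambda=0$.

One case of the classification remains open: $S$ is a segment, $\Lambda$ is not a singleton, and LSOSC$_S$ fails without a second direction satisfying (5.1). Nonconvex lower levels and nonsmooth data are not covered by our results.
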